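# The Exact Cost of Chance-Constrained LLM Routing with No Fallback, Drifting Preferences, and General Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A router must satisfy its user on a fraction $1-\epsilon$ of $T$ requests with probability $1-\delta$, while spending as little as possible. We determine the least cost per request when $\delta=e^{-\ell T}$ and $T\to\infty$. No fallback model is assumed, the guarantee must survive slow changes in preferences, and feedback may be any finite signal, including one that never reveals satisfaction. For every compact class of user profiles, the least cost is the value of an explicit deterministic control problem, except possibly where that value jumps. One router attains it for all profiles simultaneously. The formula also gives the largest attainable exponent $\ell$, and it has a closed form when satisfaction is observed. For $d$-dimensional logistic preferences with a small margin, losing the fallback multiplies the required horizon by at most $(1+o(1))d$, and this factor is sharp.

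## 1 Introduction

Anjarlekar, Etesami, and Srikant (2026) formulated personalized LLM routing as cost minimization under a chance constraint on realized satisfaction. With $Y_t\in\{0,1\}$ recording whether response $t$ is satisfactory, they require

$$
\mathbb P\Big(\sum_{t=1}^T Y_t\ge(1-\epsilon)T\Big)\ge1-\delta. \tag{1}
$$

Their primal-dual router meets (1) for large $T$ and has $\widetilde O(\sqrt T)$ cost regret against a stationary oracle. It needs a fallback with a known satisfaction probability, fixed preferences, and direct observation of each $Y_t$. They name uncertain fallbacks, nonstationary preferences, and richer feedback as open directions.

These assumptions support one another. A router that sees its deficit and owns a fallback knows both when to recover and how. Without them, it must collect evidence that it is on target. It must also keep enough time to recover using models whose quality is uncertain and may change.

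We ask when (1) can be promised in this setting, and what the promise costs. The answer involves two rates. The first is the rate at which ordinary feedback from a given user rules out failure. The second is the rate that a rescue strategy can secure against every user. At all times, the evidence already collected plus the evidence still securable must exceed $\log(1/\delta)$. We show that this condition is sufficient and, to first order, necessary.

Our contributions are as follows.

- We characterize the least cost per request for arbitrary compact preference classes and finite feedback. The lower bound covers all adaptive routers, and one router matches it at every profile (Theorem 5.4).
- We give a finite-horizon procedure that makes any routing policy satisfy (1), and show that it attains the optimal failure exponent (Lemma 5.2 and Corollary 5.5).
- We solve the control problem when satisfaction is observed, and obtain sublinear regret without a fallback for every subexponential $\delta$ (Corollaries 6.1 and 6.2).
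- We quantify the value of a known fallback. Its absence costs a sharp factor of $K$ in horizon for $K$ unstructured models, and of $d$ for logistic preferences with a small margin (Theorem 6.3).

**Table 1.** Analyses of satisfaction-constrained routing.

| Work | Reliable model | Feedback | Drift | Guarantee | Cost result |
|---|---|---|---|---|---|
| Woisetschläger et al. (2026) | must exist | sparse | no | in expectation | upper bound |
| Anjarlekar et al. (2026) | must be known | $Y_t$ | no | chance | upper bound |
| This paper | not required | any finite signal | yes | chance | exact to first order |

## 2 Related Work

**Routing and online learning with constraints.** Besides the works in Table 1, Lee and Wong (2026) study routing under drift and shared budgets. Sarkar and Sinha (2026) bound regret and cumulative violation in constrained contextual bandits. Dragazis and Pacchiano (2026) constrain realized costs round by round. Switching to a safe strategy when a reserve runs low is the idea behind conservative bandits (Wu et al., 2016). Levin et al. (2008) and Du et al. (2022) study terminal targets in sales management. To our knowledge, no earlier work gives the optimal cost under (1) for a general unknown model.

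**Exact rates and tails.** Our minimization over alternative profiles is in the spirit of Graves and Lai (1997). Foster et al. (2021) bound minimax regret for general classes through a one-round game. Bongole et al. (2025) give lower bounds on minimax quantiles, and Panda and Agrawal (2026) study the regret tails of optimal bandit algorithms. Our rescue rate is a reward-weighted version of the geometric-mean expression that defines umlaut information (Girardi et al., 2025).

**Tools.** We use the variation budgets of Besbes et al. (2014) and the Fixed Share method of Herbster and Warmuth (1998). Our converse is an approachability argument (Blackwell, 1956), implemented by online gradient descent (Zinkevich, 2003; Abernethy et al., 2011). In effect, it hands the virtual queue of Anjarlekar et al. to the adversary. The logistic calculation adapts the decoupling argument of Russo and Van Roy (2016).

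## 3 Problem Formulation

### 3.1 Online Routing Model

Write $q=1-\epsilon\in(0,1)$. Round $t\in[T]$ has three steps.

1. **Context.** A prompt $x_t$ is drawn independently from a distribution $P$.
2. **Model selection.** The router picks $a_t\in[K]$, possibly at random, and pays $c(a_t)\in[0,1]$.
3. **Outcome.** A pair $(O_t,Y_t)\in\mathcal O\times\{0,1\}$ is drawn from $p_{\theta_t}(\cdot,\cdot\mid x_t,a_t)$, where $\mathcal O$ is finite. The router sees only $O_t$.

The router knows $P$, the costs, and the class $\{p_\theta:\theta\in\Theta\}$. It does not know the user profiles $\theta_t$.

### 3.2 User Satisfaction Model

**Assumption 3.1 (Regularity).** The space $(\Theta,D)$ is compact metric, and $p_\theta\le e^{D(\theta,\theta')}p_{\theta'}$ pointwise for all $\theta,\theta'$.

Let $\Delta\ge1$ bound the diameter of $\Theta$. All profiles have the same support, and sums over outcomes are restricted to it. The logistic model with features of norm at most $L$ and $\|\theta\|\le S$ qualifies, with $D=L\|\theta-\theta'\|$. It still qualifies after adding a fallback or passing $Y_t$ through a fixed noisy channel.

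Let $f_\theta(x,a)$ be the probability that $Y=1$. A *policy* $\pi$ maps prompts to distributions on $[K]$. Write $f_\theta(\pi)$ and $c(\pi)$ for its mean satisfaction and mean cost, and set

$$
\nu(\theta)=\mathbb E_x\max_af_\theta(x,a),\qquad \nu_*=\min_\theta\nu(\theta),\qquad C_\theta(s)=\inf\{c(\pi):f_\theta(\pi)\ge s\}.
$$

### 3.3 Chance-Constrained Routing Objective

**Definition 3.2 (Reliability and Cost).** A router is *$(\delta,V)$-reliable* if (1) holds for every deterministic path with $\sum_{t<T}D(\theta_t,\theta_{t+1})\le V$. Its cost at $\theta$ is

$$
\operatorname{Cost}_T(\theta)=\frac1T\,\mathbb E_\theta\sum_{t=1}^Tc(a_t),
$$

where $\mathbb E_\theta$ refers to the constant path $\theta_t\equiv\theta$.

Thus the guarantee must withstand drift, while cost is measured on each stable user. Throughout, $\delta_T$ is a sequence with $T^{-1}\log(1/\delta_T)\to\ell\in[0,\infty)$.

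### 3.4 The Limiting Control Problem

For $\lambda\ge0$ and a distribution $\rho$ on $\Theta$, define

$$
w_\theta^\lambda(o\mid x,a)=\sum_yp_\theta(o,y\mid x,a)e^{\lambda(q-y)},\qquad G_\rho^\lambda=\exp\int\log w_\theta^\lambda\,\rho(d\theta),
$$

$$
z_\rho^\lambda(x,a)=\sum_oG_\rho^\lambda(o\mid x,a),\qquad Z(\rho,\lambda)=\mathbb E_x\min_az_\rho^\lambda(x,a).
$$

Note that $w_\theta^0$ is the law of the feedback. The *rescue rate* and the *reliability exponent* are

$$
H(\lambda)=-\log\sup_\rho Z(\rho,\lambda),\qquad E=\sup_{\lambda\ge0}H(\lambda). \tag{2}
$$

Put $h^\lambda_{\theta,\theta'}=\log(w_\theta^0/w_{\theta'}^\lambda)$. The *evidence rate* of $\pi$ at $\theta$ is

$$
A_\theta(\pi,\lambda)=\min_{\theta'\in\Theta}\mathbb E_{\theta,\pi}\,h^\lambda_{\theta,\theta'}(O\mid x,a), \tag{3}
$$

where $x\sim P$, $a\sim\pi(x)$, and $O\sim w_\theta^0(\cdot\mid x,a)$.

**Definition 3.3 (Limiting Cost).** A *schedule* is a family of policies $(\pi_u)_{u\in[0,1]}$ that is constant on each of finitely many intervals. Its *reserve* is

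$$
F_\theta(u,\lambda)=\int_0^uA_\theta(\pi_s,\lambda)\,ds+(1-u)H(\lambda).
$$

It is *admissible* if $\sup_{\lambda\ge0}F_\theta(u,\lambda)>\ell$ for every $u\in[0,1]$. Define

$$
\Phi_\theta(q,\ell)=\inf_{\text{admissible}}\int_0^1c(\pi_u)\,du,\qquad \Phi^-_\theta(q,\ell)=\lim_{\eta\downarrow0}\Phi_\theta(q-\eta,\ell-\eta). \tag{4}
$$

Replacing $q$ by $q-\eta$ adds $\eta\lambda$ to $H$, $A_\theta$, and $F_\theta$. Hence $\Phi_\theta$ is nondecreasing in both arguments. On each line of slope one in the $(q,\ell)$ plane, $\Phi_\theta^-=\Phi_\theta$ outside a countable set.

**Lemma 3.4 (Basic Properties).**

(a) $|H(\lambda)|\le\lambda$ and $|h^\lambda_{\theta,\theta'}|\le\Delta+\lambda$. The functions $H,h,A$ are $1$-Lipschitz in $\lambda$, $h$ is $1$-Lipschitz in $\theta'$, and $A$ is concave in $\pi$.

(b) $H(s\lambda)\ge sH(\lambda)$ for $s\in[0,1]$.

(c) $\sup_\pi A_\theta(\pi,\lambda)\ge H(\lambda)$. Consequently, $\Phi_\theta(q,\ell)<\infty$ if and only if $\ell<E$.

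(d) $|A_\theta(\pi,\lambda)-A_{\theta'}(\pi,\lambda)|\le(1+\Delta+\lambda)\,\mathbb E_x\sum_{a,o}|w_\theta^0-w_{\theta'}^0|$.

## 4 Certificate Router

The router follows a cost-saving *base policy* and maintains a certificate that (1) can still be met. If the certificate is about to expire, it switches permanently to a rescue rule.

### 4.1 Tracking the User

Fix a finite $r$-net $N$ of $\Theta$, a number $\beta\in(0,1)$, and a finite set $\mathcal L\subset[0,\infty)$. Let

$$
J=\log|N|+\frac Vr\log\frac{|N|}\beta+T\log\frac1{1-\beta},\qquad \alpha=\sqrt{\frac{8J}{\Delta^2T}},\qquad R=2rT+\Delta\sqrt{\frac{JT}2}.
$$

When $V=o(T)$, small choices of $r$ and $\beta$ make $\limsup R/T$ as small as we wish.

For each $\lambda\in\mathcal L$, start from the uniform distribution $\rho_1^\lambda$ on $N$ and update

$$
\rho_{t+1}^\lambda(\theta)=(1-\beta)\frac{\rho_t^\lambda(\theta)\,w_\theta^\lambda(O_t)^\alpha}{\sum_{\theta'}\rho_t^\lambda(\theta')\,w_{\theta'}^\lambda(O_t)^\alpha}+\frac\beta{|N|}. \tag{5}
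$$

Here and below we suppress $(x_t,a_t)$. Write $G_t^\lambda$ and $z_t^\lambda$ for the quantities associated with $\rho_t^\lambda$.

### 4.2 Certificate and Model Selection

Let $m_t$ be the Bayesian predictive law of $O_t$ under the uniform prior on constant profiles in $N$. The certificate after $n$ rounds is

$$
\Gamma_n(\lambda)=\sum_{t\le n}\log\frac{m_t(O_t)}{G_t^\lambda(O_t)}+(T-n)H(\lambda). \tag{6}
$$

It changes by at most $B=\Delta+2\max\mathcal L$ per round.

> **Algorithm 1: Certificate Router**
>
> 1. Update (5) and (6) after every round.
> 2. Follow the base policy until the first $n\ge0$ at which $\max_{\mathcal L}\Gamma_n<\log(1/\delta)+R+B$ or $n=T$. Call this time $\tau$.
> 3. Choose $\hat\lambda\in\arg\max_{\mathcal L}\Gamma_\tau$.
> 4. For $t>\tau$, select $a_t\in\arg\min_az_t^{\hat\lambda}(x_t,a)$.

Our base policy explores uniformly for $\lceil\sqrt T\rceil$ rounds and computes a maximum-likelihood profile $\hat\theta\in N$. It then follows a nearly optimal schedule for $\hat\theta$ with a small margin. Appendix A.5 specifies the parameters.

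## 5 Theoretical Guarantees

We begin with a pathwise comparison between the tracker and any slowly drifting user.

**Lemma 5.1 (Tracking Bound).** For every observed history, every path of variation at most $V$, and every $\lambda\in\mathcal L$,

$$
\prod_{t\le T}w_{\theta_t}^\lambda(O_t)\le e^R\prod_{t\le T}G_t^\lambda(O_t).
$$

### 5.1 Control of the Certificate

The certificate is sufficient at every horizon for which it starts high enough.

**Lemma 5.2 (Sufficiency).** If $T\max_{\mathcal L}H\ge\log(1/\delta)+R$, then Algorithm 1 is $(\delta,V)$-reliable for every base policy.

Conversely, every reliable router maintains such a certificate, whether or not it computes one. Split $[T]$ into $k$ consecutive blocks $B_1,\dots,B_k$ of length $T/k+O(1)$. For a fixed $\theta$ and an $r$-net $N$, define

$$
\hat A_j(\lambda)=\min_{\theta'\in N}\frac1T\sum_{t\in B_j}h^\lambda_{\theta,\theta'}(O_t),\qquad \hat F_i(\lambda)=\sum_{j\le i}\hat A_j(\lambda)+\Big(1-\frac ik\Big)H(\lambda).
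$$

**Lemma 5.3 (Necessity).** Let $\ell>0$, $V_T\to\infty$, and $0<\eta<\min(q,\ell)/3$. There is $\bar\lambda$ such that the following holds for every sufficiently large $k$ and sufficiently small $r$. For any $(\delta_T,V_T)$-reliable routers, with $\mathbb P_\theta$-probability tending to one,

$$
\max_{0\le\lambda\le\bar\lambda}\big[\hat F_i(\lambda)+\eta\lambda\big]>\ell-2\eta\qquad\text{for all }i=0,\dots,k. \tag{7}
$$

### 5.2 Main Guarantee

**Theorem 5.4 (Exact Cost of the Chance Constraint).** Suppose Assumption 3.1 holds.

(a) If $0\le\ell<E$ and $V_T=o(T)$, there is one sequence of routers, $(\delta_T,V_T)$-reliable for all large $T$, such that

$$
\limsup_T\operatorname{Cost}_T(\theta)\le\Phi_\theta(q,\ell)\qquad\text{for every }\theta\in\Theta.
$$

(b) If $\ell>0$ and $V_T\to\infty$, every sequence of $(\delta_T,V_T)$-reliable routers, along any infinite set of horizons, satisfies

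$$
\liminf_T\operatorname{Cost}_T(\theta)\ge\Phi^-_\theta(q,\ell)\qquad\text{for every }\theta\in\Theta.
$$

*Proof sketch.* For (a), Lemma 5.2 gives reliability. Under a constant profile, $\Gamma_n/T$ stays above the reserve of the chosen schedule up to a vanishing error, so the rescue is rarely used.

For (b), suppose the reserve falls short at some time. An adversary can then combine two ways of causing failure. It can reinterpret the past, changing the profiles and the unseen outcomes while leaving the observations intact. It can also bias the future. A virtual queue sets the exchange rate between likelihood and shortfall for both. The resulting failure probability exceeds $\delta_T$ unless such histories are rare. Hence the router's own block-averaged policies form a nearly admissible schedule. Appendices A.4–A.6 give the details. ∎

The answer is the same for every drift budget with $V_T\to\infty$ and $V_T=o(T)$. Part (b) also covers a router designed to be cheap at one known profile. Thus not knowing which user will arrive adds nothing to the first-order cost of a guarantee that must cover the whole class.

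**Corollary 5.5 (Optimal Failure Exponent).** Suppose $\sup_{\theta,x,a}f_\theta(x,a)<1$, $V_T\to\infty$, and $V_T=o(T)$. Let $\delta_T^*$ be the infimum of those $\delta$ for which a $(\delta,V_T)$-reliable router exists. Then

$$
T^{-1}\log(1/\delta_T^*)\to E.
$$

When $E>0$, the horizon needed to promise (1) is therefore $(1+o(1))\log(1/\delta)/E$.

## 6 Special Cases

### 6.1 Observed Satisfaction

**Corollary 6.1 (Closed Form).** Suppose $Y_t$ is a function of $O_t$ and $0<\ell<E$. Let

$$
b(u)=qu+\inf_{\lambda>0}\frac{\ell-(1-u)H(\lambda)}\lambda,
$$

and let $u_0$ maximize $b(u)/u$ on $(0,1]$. Put $\sigma(u)=ub(u_0)/u_0$ for $u\le u_0$ and $\sigma(u)=b(u)$ afterwards. Then, with no exceptional points,

$$
\Phi^-_\theta(q,\ell)=\Phi_\theta(q,\ell)=\int_0^1C_\theta(\sigma'(u))\,du.
$$

The optimal router delivers satisfaction at a constant rate until $u_0$ and then tapers it. The curve $\sigma$ depends on neither the costs nor the user's profile. Personalization enters only through the cheapest way to deliver each rate.

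### 6.2 Partial Feedback

Suppose $Y_t$ is revealed independently with probability $p_{\rm r}$. With $\operatorname{kl}$ denoting binary relative entropy, (3) becomes

$$
A_\theta(\pi,\lambda)=-\lambda q+\min_{\theta'}\mathbb E_{x,a}\Big[p_{\rm r}\big(\lambda f_\theta+\operatorname{kl}(f_\theta,f_{\theta'})\big)-(1-p_{\rm r})\log\big(1-f_{\theta'}+f_{\theta'}e^{-\lambda}\big)\Big].
$$

Rated responses count at face value. Unrated ones are valued under the least favorable profile, which is charged for disagreeing with the ratings.

For general feedback, write $\theta'\sim\theta$ if $w^0_{\theta'}=w^0_\theta$ for almost every prompt and every model.

**Corollary 6.2 (Subexponential Failure Probabilities).** If $E>0$, then

$$
\Phi_\theta(q,0)=\inf\{c(\pi):f_{\theta'}(\pi)\ge q\text{ for all }\theta'\sim\theta\}.
$$

Suppose also that equivalent profiles have the same satisfaction probabilities. Then for every $\delta_T=e^{-o(T)}$ below $1/2$, the routers of Theorem 5.4(a) have regret at most $o(T)$ against the cheapest stationary policy that satisfies (1) at $\theta$.

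### 6.3 The Value of a Known Fallback

Always using a known fallback of quality $\nu>q$ gives the failure exponent $\operatorname{kl}(q,\nu)$. For $\nu=q+\gamma$, this is $(1+o(1))\gamma^2/(2\epsilon(1-\epsilon))$ as $\gamma\downarrow0$.

**Theorem 6.3 (Exponents without a Fallback).** Let $O_t=Y_t$.

(a) $E>0$ if and only if $\nu_*>q$. In that case $E\ge2(\nu_*-q)^2/(K+1)$.

(b) If $\max_af_\theta(x,a)\ge\nu$ for all $\theta,x$, where $q<\nu<1$, then $E\ge\operatorname{kl}(q,\nu)/K$. Equality holds if $\Theta$ contains the $K$ profiles in which one model has quality $\nu$ and all others have quality $q$.

(c) Let $q\ge1/2$ and $f_\theta(x,a)=\mu(\phi(x,a)^\top\theta)$, with $\mu$ the logistic function. Suppose $\phi\in\mathbb R^d$ is bounded, has first coordinate $1$, and satisfies $\mathbb E_x\sum_a\phi\phi^\top\succ0$. For the classes $\Theta_\gamma=\{\|\theta\|\le S:\nu(\theta)\ge q+\gamma\}$, assumed nonempty,

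$$
E\ge(1-o(1))\frac{\gamma^2}{2d\,\epsilon(1-\epsilon)}\qquad(\gamma\downarrow0).
$$

This is an asymptotic equality whenever $\phi$ does not depend on $x$ and $\mu^{-1}(q)<S$.

In the equality cases of (b) and (c), no router has a better exponent even if preferences never drift.

## 7 Conclusion

We determined when a chance constraint on realized satisfaction can be met, and at what cost, with no fallback, drifting preferences, and general feedback.

The results are first-order in $T$, so they do not improve the $\sqrt T$ regret rate at fixed $\delta$. The router uses the prompt distribution and a net whose size can be exponential in the dimension. The general converse needs an unbounded drift budget, although the budget may grow arbitrarily slowly. We do not determine the least cost when the guarantee is required only for constant profiles.

## A Proofs

Let $\mathcal F=\{\sum_t(q-Y_t)>0\}$ be the failure event.

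### A.1 Proof of Lemma 3.4

(a) The derivative of $\log w_\theta^\lambda$ in $\lambda$ lies in $[-1,1]$, and $w_\theta^\lambda\le e^{D(\theta,\theta')}w_{\theta'}^\lambda$. Jensen's inequality gives $z_\rho^0\le1$, with equality at point masses, so $H(0)=0$. Finally, $A$ is a minimum of functions linear in $\pi$. These facts give all the claims.

(b) Hölder's inequality gives $w^{s\lambda}\le(w^\lambda)^s(w^0)^{1-s}$, and then $z_\rho^{s\lambda}\le(z_\rho^\lambda)^s(z_\rho^0)^{1-s}\le(z_\rho^\lambda)^s$. Minimize over $a$ and apply Jensen's inequality in $x$.

(c) Fix $\rho$ and let $\pi$ minimize $z_\rho^\lambda(x,\cdot)$. Two applications of Jensen's inequality give

$$
\int\mathbb E_{\theta,\pi}h^\lambda_{\theta,\theta'}\,\rho(d\theta')=\mathbb E_{\theta,\pi}\log\frac{w_\theta^0}{G_\rho^\lambda}\ge-\mathbb E_x\log\min_az_\rho^\lambda\ge H(\lambda).
$$

The left side is bilinear in $(\pi,\rho)$ and continuous in $\rho$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) gives the first claim. If $\ell<E$, a constant schedule is therefore admissible. If $\ell\ge E$, admissibility fails at $u=0$.

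(d) For any profile $\theta''$, the derivative of $p\mapsto p\log(p/w^\lambda_{\theta''}(o))$ is at most $1+\Delta+\lambda$ in absolute value between $w_\theta^0(o)$ and $w_{\theta'}^0(o)$. Sum over $o$, average, and minimize over $\theta''$. ∎

### A.2 Proof of Lemma 5.1

Keep an anchor, initially $\theta_1$, and reset it to $\theta_t$ whenever their distance exceeds $r$. There are at most $V/r$ resets. Let $\vartheta_t$ be a fixed nearest point of $N$ to the anchor, so that $D(\theta_t,\vartheta_t)\le2r$.

Update (5) is the forward recursion for a prior on $N^T$ that starts uniformly and resamples uniformly with probability $\beta$. This prior gives $(\vartheta_t)$ mass at least $e^{-J}$. Hence

$$
e^{-J}\prod_tw_{\vartheta_t}^\lambda(O_t)^\alpha\le\prod_t\sum_\theta\rho_t^\lambda(\theta)w_\theta^\lambda(O_t)^\alpha\le e^{T\alpha^2\Delta^2/8}\prod_tG_t^\lambda(O_t)^\alpha.
$$

The second inequality is Hoeffding's lemma, since $\theta\mapsto\log w_\theta^\lambda$ has range at most $\Delta$. Take $\alpha$-th roots, and replace $\vartheta_t$ by $\theta_t$ at a cost of $e^{2rT}$. ∎

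### A.3 Proof of Lemma 5.2

The hypothesis and the one-step bound $B$ imply that $\Gamma_\tau(\hat\lambda)\ge\log(1/\delta)+R$ on every history.

Let $\int$ denote integration over observed histories. Prompts are integrated against $P$, actions against the router's kernels, and feedback against counting measure. The multiplier $\hat\lambda$ is a function of this history, and $\mathbf 1_{\mathcal F}\le e^{\hat\lambda\sum_t(q-Y_t)}$. Summing over the $Y_t$ and applying Lemma 5.1,

$$
\mathbb P(\mathcal F)\le\int\prod_{t\le T}w_{\theta_t}^{\hat\lambda}(O_t)\le e^R\int\prod_{t\le T}G_t^{\hat\lambda}(O_t).
$$

Integrate out rounds $T,T-1,\dots,\tau+1$. By the rescue rule, each contributes $Z(\rho_t^{\hat\lambda},\hat\lambda)\le e^{-H(\hat\lambda)}$. What remains is an integral over stopped histories:

$$
\mathbb P(\mathcal F)\le e^R\int e^{-\Gamma_\tau(\hat\lambda)}\prod_{t\le\tau}m_t(O_t)\le\delta.
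$$

The last step holds because the $m_t$ are probability kernels and $\tau$ is a stopping time. ∎

### A.4 Proof of Lemma 5.3

Fix $i$. Call the first $i$ blocks the *past*, and divide the remaining rounds into $k$ *stages* whose lengths differ by at most one. The stages are empty if $i=k$. All $o(1)$ terms refer to $T\to\infty$ with $k,r,\bar\lambda$ fixed, and they are uniform over histories.

**Step 1: A mixture of users.** Give each past block and each stage an independent uniform profile from $N$. Let $\bar{\mathbb P}$ be the resulting law. Every such path has variation at most $2k\Delta$, so $\bar{\mathbb P}(\mathcal F)\le\delta_T$ for large $T$.

For an observed past $\omega$, write $\bar{\mathbb P}(d\omega,\cdot)=\mathbb P_\theta(d\omega)M_\omega(\cdot)$. The measure $M_\omega$ lives on the profiles, the past values of $Y_t$, and the future rounds. It is the product of the uniform profile weights, the conditional law of the future, and the factors $p_{\theta_t}(O_t,Y_t)/w_\theta^0(O_t)$ for past $t$. Its total mass is at most $e^{\Delta T}$.

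Call $\omega$ *bad* if

$$
\hat F_i(\lambda)+\eta\lambda\le\ell-2\eta\quad\text{for all }\lambda\in[0,\bar\lambda]. \tag{8}
$$

We show that every bad $\omega$ satisfies $M_\omega(\mathcal F)\ge e^{-(\ell-\eta)T}$. Then $\mathbb P_\theta(\text{bad})\le\delta_Te^{(\ell-\eta)T}\to0$, and a union bound over $i$ proves the lemma.

**Step 2: The adversary.** Fix a bad $\omega$. The *$(\theta',\lambda)$-tilt* draws $Y_t=y$, given $(x_t,a_t,O_t)$, with probability

$$
p_{\theta'}(O_t,y)\,e^{\lambda(q-y)}/w_{\theta'}^\lambda(O_t).
$$

Let $\theta^j(\lambda)$ attain the minimum in $\hat A_j(\lambda)$. Let $g(\lambda)$ be the mean of $T^{-1}\sum_{t\text{ past}}(q-Y_t)$ when each past block $j$ uses the $(\theta^j(\lambda),\lambda)$-tilt.

We define a probability law $Q$ by generating the future first. Set $\lambda_1=0$. In stage $s$, choose $\rho_s$ supported on $N$ with

$$
-\log Z(\rho_s,\lambda_s)\le H(\lambda_s)+r.
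$$

Such a choice exists because moving a distribution to the net changes $\log Z$ by at most $r$, and the simplex on $N$ is compact. Draw the stage's profile $\vartheta_s\sim\rho_s$. Abbreviating $z=z_{\rho_s}^{\lambda_s}$ and $G=G_{\rho_s}^{\lambda_s}$, generate each round of the stage as follows.

1. Draw $x_t$ with density $\min_az(x,a)/Z(\rho_s,\lambda_s)$ relative to $P$.
2. Let the router select $a_t$.
3. Draw $O_t$ from $G(\cdot\mid x_t,a_t)/z(x_t,a_t)$.
4. Draw $Y_t$ from the $(\vartheta_s,\lambda_s)$-tilt.

At the end of the stage, update the queue:

$$
u_s=\frac1T\sum_{t\in\text{stage }s}(q-Y_t)+\frac{g(\lambda_s)}k,\qquad v_s=u_s-\frac\eta k,\qquad \lambda_{s+1}=\operatorname{proj}_{[0,\bar\lambda]}\big(\lambda_s-\sqrt k\,v_s\big).
$$

After all stages, draw an independent uniform label $s_j\in[k]$ for each past block $j$. Give that block the profile $\theta^j(\lambda_{s_j})$, and draw its $Y_t$ independently from the $(\theta^j(\lambda_{s_j}),\lambda_{s_j})$-tilt. Adjoin independent uniform labels to $M_\omega$ as well, so both measures live on the same space.

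**Step 3: The likelihood cost.** Let $\mathcal K=T^{-1}\mathbb E_Q\log(dQ/dM_\omega)$. The profiles contribute at most $2k\log|N|$ to the log-density. Since $\min_az(x_t,a)\le z(x_t,a_t)$, a round of stage $s$ contributes at most

$$
H(\lambda_s)+r+\lambda_s(q-Y_t)+\big[\log G(O_t)-\log w_{\vartheta_s}^{\lambda_s}(O_t)\big].
$$

Given the earlier stages, $\vartheta_s$ is independent of this stage's prompts, actions, and feedback. The bracket therefore has mean zero, by the definition of $G$.

A past round under the $(\theta',\lambda)$-tilt contributes exactly $\lambda(q-Y_t)+h^\lambda_{\theta,\theta'}(O_t)$. Given the future, the mean contribution of all past rounds is thus

$$
\frac Tk\sum_s\Big[\lambda_sg(\lambda_s)+\sum_{j\le i}\hat A_j(\lambda_s)\Big].
$$

Adding the contributions and using (8),

$$
\mathcal K\le\mathbb E_Q\sum_s\Big[\lambda_su_s+\frac{\hat F_i(\lambda_s)}k\Big]+r+o(1)\le\ell-2\eta+\mathbb E_Q\sum_s\lambda_sv_s+r+o(1). \tag{9}
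$$

**Step 4: The queue.** For large $T$ we have $|v_s|\le3/k$. For any $\lambda\in[0,\bar\lambda]$,

$$
(\lambda_{s+1}-\lambda)^2\le(\lambda_s-\lambda)^2-2\sqrt k\,v_s(\lambda_s-\lambda)+kv_s^2.
$$

Summing gives $\sum_s(\lambda_s-\lambda)v_s\le(\bar\lambda^2+9)/(2\sqrt k)$ on every path. Put $U=\sum_su_s$. Take $\lambda=\bar\lambda$ when $U<\eta$, and $\lambda=0$ otherwise. With (9), this yields

$$
\mathcal K+\bar\lambda\,\mathbb E_Q(\eta-U)^+\le\ell-2\eta+e_1+o(1),\qquad e_1=r+\frac{\bar\lambda^2+9}{2\sqrt k}. \tag{10}
$$

**Step 5: Failure is likely under $Q$.** The bound on the mass of $M_\omega$ gives $\mathcal K\ge-\Delta$. If $e_1\le1$, then (10) implies $\mathbb E_Q(\eta-U)^+\le(\ell+\Delta+1)/\bar\lambda$ for large $T$.

Given the future, $T^{-1}\sum_{t\le T}(q-Y_t)$ has mean $U$. Its conditional variance is at most $2/k$, since the past blocks are conditionally independent. Markov's and Chebyshev's inequalities give

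$$
Q(\mathcal F^c)\le e_2:=\frac{2(\ell+\Delta+1)}{\eta\bar\lambda}+\frac8{k\eta^2}.
$$

**Step 6: Combining.** We may assume $M_\omega(\mathcal F)\le1$. The log-sum inequality gives

$$
T\mathcal K\ge(1-e_2)\log\frac1{M_\omega(\mathcal F)}-e_2\Delta T-\log2.
$$

Together with (10), for $e_2<1$,

$$
\frac1T\log\frac1{M_\omega(\mathcal F)}\le\frac{\ell-2\eta+e_1+e_2\Delta}{1-e_2}+o(1).
$$

Choose $\bar\lambda$ large, then $k$ large and $r$ small. The right side is then below $\ell-\eta$ for large $T$, as required. ∎

### A.5 Proof of Theorem 5.4(a)

Fix a small $\zeta>0$, and let $\mathcal L$ consist of the multiples of $\zeta/8$ in $[0,1/\zeta]$. Say that a schedule has *margin $s$ at $\theta$* if

$$
\max_{\lambda\le1/\zeta}F_\theta(u,\lambda)\ge\ell+s\quad\text{for all }u.
$$

Choose $r\le\zeta/16$ and $\beta$ so that, for all large $T$,

$$
2K\sqrt r\,(1+\Delta+1/\zeta)\le\zeta/4,\qquad\log(1/\delta_T)+R+B\le(\ell+\zeta/2)T. \tag{11}
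$$

Since $\ell<E$, we have $\max_{\mathcal L}H\ge\ell+\zeta/2$ when $\zeta$ is small. Lemma 5.2 then gives reliability.

After exploring, the base policy picks a schedule $\hat\pi$ with margin $\zeta$ at $\hat\theta$, whose cost is within $\zeta$ of the infimum over such schedules. If none exists, it picks any schedule. In round $t$ it plays $T\int_{(t-1)/T}^{t/T}\hat\pi_u\,du$.

Run this base policy under a constant profile $\theta$, without switching. Let $F_\theta^{\hat\pi}$ be the reserve of $\hat\pi$ at $\theta$. We claim that two events have probability tending to one, uniformly in $\theta$:

$$
|A_\theta(\pi,\lambda)-A_{\hat\theta}(\pi,\lambda)|\le\zeta/4\quad\text{for all }\pi\text{ and }\lambda\le1/\zeta, \tag{12}
$$

$$
\Gamma_n(\lambda)/T\ge F_\theta^{\hat\pi}(n/T,\lambda)-\zeta/8\quad\text{for all }n\le T\text{ and }\lambda\in\mathcal L. \tag{13}
$$

For (12), the empirical mean of $\log(w_\theta^0/w_{\hat\theta}^0)$ during exploration is at most $r$, by comparison with the net point nearest to $\theta$. Hoeffding's inequality over $N$ shows that its population mean is at most $2r$ with probability tending to one. Pinsker's inequality then gives $\mathbb E_x\sum_{a,o}|w_\theta^0-w_{\hat\theta}^0|\le2K\sqrt r$. Now apply Lemma 3.4(d) and (11).

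For (13), the Bayesian mixture satisfies

$$
\sum_{t\le n}\log m_t(O_t)\ge\sum_{t\le n}\log w_\theta^0(O_t)-rT-\log|N|.
$$

If round $t$ uses policy $\pi$, the conditional mean of $\log(w_\theta^0/G_t^\lambda)(O_t)$ is a $\rho_t^\lambda$-average of the expectations in (3). It is therefore at least $A_\theta(\pi,\lambda)$. Azuma's inequality and concavity of $A$ in $\pi$ give (13), since exploration contributes only $O(\sqrt T)$.

Consequently there is $T(\zeta)$, independent of $\theta$, beyond which (11) holds and (12)–(13) hold together with probability at least $1-\zeta$. Use $\zeta=\zeta_T\to0$ slowly enough that $T\ge T(\zeta_T)$.

Now fix $\theta$ and an admissible schedule of cost $c_0$. By continuity and compactness of $[0,1]$, it has margin $2\zeta$ at $\theta$ for all small $\zeta$. On (12) it has margin $\zeta$ at $\hat\theta$. Hence $\hat\pi$ costs at most $c_0+\zeta$ and has margin $3\zeta/4$ at $\theta$.

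Rounding $\lambda$ to $\mathcal L$ and using (13) gives $\max_{\mathcal L}\Gamma_n\ge(\ell+\zeta/2)T$ for all $n$. By (11), the router does not switch. Therefore $\operatorname{Cost}_T(\theta)\le c_0+3\zeta_T+o(1)$. Take the infimum over admissible schedules. ∎

### A.6 Proofs of Theorem 5.4(b) and Corollary 5.5

Fix $\theta$ and a small $\eta$. Apply Lemma 5.3 with $r\le\eta/3$ and $(\Delta+2\bar\lambda)/k\le\eta/3$.

Given the earlier observed history, the router's rule in each round is a policy. Let $\bar\pi_j$ be the average of these policies over $B_j$. Azuma's inequality, finiteness of $N$, and the Lipschitz bounds imply that, with probability tending to one,

$$
\hat A_j(\lambda)\le\frac{A_\theta(\bar\pi_j,\lambda)+r+\eta/3}k\quad\text{for all }j\text{ and }\lambda\le\bar\lambda.
$$

Consider the random schedule equal to $\bar\pi_j$ on the $j$-th interval of length $1/k$. For $\lambda\le\bar\lambda$, its reserve is $(\Delta+2\bar\lambda)$-Lipschitz in $u$. By (7), with probability tending to one,

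$$
\sup_\lambda\big[F_\theta(u,\lambda)+\eta\lambda\big]>\ell-3\eta\quad\text{for all }u.
$$

On this event the schedule is admissible for $(q-3\eta,\ell-3\eta)$. Its expected cost is $\operatorname{Cost}_T(\theta)+o(1)$, and costs are nonnegative. Hence $\liminf\operatorname{Cost}_T(\theta)\ge\Phi_\theta(q-3\eta,\ell-3\eta)$. Let $\eta\downarrow0$. ∎

For Corollary 5.5, let $p_0=1-\sup f_\theta>0$. A point mass in (2) gives $H(\lambda)\le\log(1/p_0)-\lambda q$. So $E=E(q)$ is a finite supremum of affine functions of $q$, and is continuous on $(0,1)$.

Part (a) attains every $\ell\in[0,E)$. If $\ell>E$, then $\ell-\eta>E(q-\eta)$ for small $\eta$, so $\Phi_\theta^-=\infty$ by Lemma 3.4(c). Costs are at most one, so part (b) rules out reliable routers for all large $T$. ∎

### A.7 Proof of Corollary 6.1

Since $Y$ is observed, the minimum in (3) is attained at $\theta'=\theta$, and $A_\theta(\pi,\lambda)=\lambda(f_\theta(\pi)-q)$. Put $s(u)=\int_0^uf_\theta(\pi_v)\,dv$. A schedule is then admissible exactly when $s>b$ on $[0,1]$.

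We have $z_\rho^\lambda\le e^{\lambda q}$. Combining this with Jensen's inequality at a point mass gives

$$
-\lambda q\le H(\lambda)\le\lambda(\nu_*-q). \tag{14}
$$

Thus $b$ is an infimum of affine functions with slopes in $[0,\nu_*]$. It is concave and Lipschitz, with $b(0)<0$ and $b(1)=q$. It follows that $u_0$ exists, that $\sigma\ge b$ is concave, and that $0\le\sigma'\le b(u_0)/u_0<\nu_*$. The function $C_\theta$ is convex and nondecreasing, and is Lipschitz near this range.

*Upper bound.* For small $\eta>0$, the function $\sigma(u)+\eta u-b(u)$ has a positive minimum on $[0,1]$. On each cell of a fine partition, use a policy whose satisfaction is at least the cell average of $\sigma'+\eta$ and whose cost is within $\eta$ of optimal. This schedule is admissible. By Jensen's inequality it costs at most $\int C_\theta(\sigma'+\eta)+\eta$. Let $\eta\downarrow0$.

*Lower bound.* Let $y(u)$ be the right derivative of $C_\theta$ at $\sigma'(u)$. It is bounded, nonnegative, nonincreasing, and constant on $[0,u_0)$. Hence $y(u)=\mathfrak m((u,1])$ almost everywhere, for a finite measure $\mathfrak m$ on $[u_0,1]$. Every schedule costs at least

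$$
\int C_\theta(s')\ge\int C_\theta(\sigma')+\int y\,(s'-\sigma')=\int C_\theta(\sigma')+\int(s-b)\,d\mathfrak m.
$$

A schedule admissible for $(q-\eta,\ell-\eta)$ satisfies $s>b_\eta$, where

$$
b_\eta(u)=qu-\eta+\inf_{\lambda>0}\frac{\ell-\eta-(1-u)H(\lambda)}\lambda.
$$

The infimum is finite and concave in $\ell-\eta>0$, so it is continuous there and $b_\eta\uparrow b$. Dominated convergence gives $\Phi_\theta^-\ge\int C_\theta(\sigma')$. ∎

### A.8 Proof of Corollary 6.2

For $\theta'\sim\theta$, Jensen's inequality gives

$$
A_\theta(\pi,\lambda)\le\mathbb E_{\theta,\pi}h^\lambda_{\theta,\theta'}\le\lambda(f_{\theta'}(\pi)-q). \tag{15}
$$

By admissibility at $u=1$, the time average of any admissible schedule is feasible in the stated infimum. This proves one inequality.

For the other, choose $\lambda^*$ with $H(\lambda^*)>0$. Lemma 3.4(c) and (15) give a policy $\pi^*$ with $\min_{\theta'\sim\theta}f_{\theta'}(\pi^*)>q$. Mix any feasible policy with a small amount of $\pi^*$ and a much smaller amount of uniform selection. The resulting $\pi$ has nearly the same cost, is strictly feasible, and has action probabilities bounded below.

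By Hoeffding's lemma,

$$
\mathbb E_{\theta,\pi}h^\lambda_{\theta,\theta'}\ge\mathbb E_{\theta,\pi}h^0_{\theta,\theta'}+\lambda\Big(\mathbb E_{\theta,\pi}\,\mathbb P_{\theta'}(Y=1\mid x,a,O)-q\Big)-\frac{\lambda^2}8.
$$

The first term is nonnegative and vanishes exactly when $\theta'\sim\theta$. At those profiles the coefficient of $\lambda$ is positive. Both are continuous in $\theta'$, so compactness gives $A_\theta(\pi,\lambda)>0$ for small $\lambda>0$. Lemma 3.4(b) gives $H(\lambda)>0$ as well. The constant schedule $\pi$ is therefore admissible at $\ell=0$.

For the last claim, the infimum equals $C_\theta(q)$. A stationary policy satisfying (1) with $\delta_T<1/2$ has mean satisfaction at least $q-o(1)$, by Hoeffding's inequality. Since $q<\nu(\theta)$, the function $C_\theta$ is continuous at $q$, which finishes the proof. ∎

### A.9 Proof of Theorem 6.3

Since $O=Y$, convexity of log-sum-exp gives, for any bounded $\lambda_\theta\ge0$ with $\int\lambda_\theta\,d\rho=\lambda$,

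$$
\log z_\rho^\lambda(x,a)\le\lambda q+\int\log\big(1-f_\theta(x,a)+f_\theta(x,a)e^{-\lambda_\theta}\big)\,\rho(d\theta). \tag{16}
$$

Fix $x$. Let $\rho_a$ be the mass of profiles whose best model is $a$, with ties broken by index. For $\rho_a>0$, use (16) with $\lambda_\theta=\lambda/\rho_a$ on those profiles and $\lambda_\theta=0$ elsewhere.

**Part (a).** Apply Hoeffding's lemma in (16) and average over $a$ with weights $\rho_a$:

$$
\min_a\log z_\rho^\lambda(x,a)\le\lambda q-\lambda\int\max_af_\theta(x,a)\,d\rho+\frac{K\lambda^2}8.
$$

A second application, in $x$, gives $H(\lambda)\ge\lambda(\nu_*-q)-(K+1)\lambda^2/8$. Optimize over $\lambda$. If $\nu_*\le q$, then $E=0$ by (14).

**Lower bound in (b).** Let $\lambda_0=\mu^{-1}(\nu)-\mu^{-1}(q)$, $\lambda=\lambda_0/K$, and $\chi(s)=\log(1-\nu+\nu e^{-s})$. Choose $a$ with $\rho_a\ge1/K$. Since $\chi$ is convex and $\chi(0)=0$,

$$
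\log z_\rho^\lambda(x,a)\le\lambda q+\rho_a\chi(\lambda/\rho_a)\le\frac{\lambda_0q+\chi(\lambda_0)}K=-\frac{\operatorname{kl}(q,\nu)}K.
$$

**Lower bound in (c).** Put $v=q(1-q)$ and $\lambda=\gamma/(dv)$. All $o(1)$ terms below are uniform in $\rho$ as $\gamma\downarrow0$. Let $\bar\theta$ be the mean of $\rho$, let $\xi=\theta-\bar\theta$, and let $\psi(s)=\log(1+e^s)$. Direct calculation gives

$$
z_\rho^\lambda=e^{\lambda q-I}\big(1-(1-e^{-\lambda})\mu(\phi^\top\bar\theta)\big),\qquad I=\int\psi(\phi^\top\theta)\,d\rho-\psi(\phi^\top\bar\theta). \tag{17}
$$

*Step 1: Localization.* The gap $I$ is bounded, and is at least a constant times $\int(\phi^\top\xi)^2d\rho$. Suppose $\int\|\xi\|^2d\rho\ge\sqrt\gamma$. Averaging (17) over uniform actions gives $\log Z\le\lambda-c\sqrt\gamma$ for a constant $c>0$, which is more than enough.

Otherwise, the ball of radius $\gamma^{1/8}$ around $\bar\theta$ has mass $p\ge1-\gamma^{1/4}$. Let $\rho'$ and $\rho''$ be the conditional laws on the ball and its complement. Then

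$$
G_\rho^\lambda=\big(G_{\rho'}^{\lambda/p}\big)^p\big(G_{\rho''}^0\big)^{1-p}.
$$

Hölder's and Jensen's inequalities give $Z(\rho,\lambda)\le Z(\rho',\lambda/p)^p$. It thus suffices to prove

$$
\log Z(\rho,\lambda)\le-\lambda\gamma+(d+o(1))v\lambda^2/2 \tag{18}
$$

when $\lambda=(1+o(1))\gamma/(dv)$ and $\|\xi\|\le2\gamma^{1/8}$ almost surely.

*Step 2: Decoupling.* Draw $(x,\theta)\sim P\otimes\rho$, and let $\phi^*$ be the feature of the best model for that pair. Define

$$
\omega(x)=\mu'\big(\max_a\phi(x,a)^\top\bar\theta\big),\qquad \bar\omega=\mathbb E\omega,\qquad\Sigma=\mathbb E[\omega\phi^*\phi^{*\top}],\qquad W=\mathbb E[\xi^\top\Sigma\xi].
$$

Since $\nu(\bar\theta)\ge q-o(1)$ and $q\ge1/2$, concavity of $s(1-s)$ gives $\bar\omega\le v+o(1)$.

The value $\phi^{*\top}\bar\theta$ is within $o(1)$ of $\max_a\phi^\top\bar\theta$, and $|\mu''|\le\mu'$. Taylor's theorem, with $I$ evaluated at $\phi^*$, therefore gives

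$$
\mathbb EI=(1+o(1))\frac W2,\qquad\mathbb E\mu(\phi^{*\top}\bar\theta)\ge q+\gamma-\mathbb E[\omega\phi^{*\top}\xi]-o(1)\,\mathbb E\big[\omega|\phi^{*\top}\xi|\big].
$$

Let $\bar\phi=\mathbb E[\omega\phi^*]/\bar\omega$, and let $\Sigma^+$ be the pseudoinverse. The first feature coordinate is $1$, so $\bar\omega\bar\phi$ is the first column of $\Sigma$ and $\Sigma_{11}=\bar\omega$. Hence

$$
\mathbb E\big[\omega\|\phi^*\|_{\Sigma^+}^2\big]=\operatorname{rank}\Sigma,\qquad\mathbb E\big[\omega\|\phi^*-\bar\phi\|_{\Sigma^+}^2\big]=\operatorname{rank}\Sigma-1.
$$

Independence of $x$ and $\theta$ gives $\mathbb E[\omega\bar\phi^\top\xi]=0$ and $\mathbb E[\omega\|\xi\|_\Sigma^2]=\bar\omega W$. By Cauchy–Schwarz,

$$
\mathbb E\mu(\phi^{*\top}\bar\theta)\ge q+\gamma-\big(\sqrt{d-1}+o(1)\big)\sqrt{vW}.
$$

*Step 3: Combining.* Bound the minimum over actions by the average of (17) at $\phi^*$. Since $I=o(1)$ uniformly,

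$$
e^{-\lambda q}Z\le1-(1-e^{-\lambda})(q+\gamma)+\lambda\big(\sqrt{d-1}+o(1)\big)\sqrt{vW}-(1-o(1))\frac W2.
$$

The last two terms sum to at most $(d-1+o(1))v\lambda^2/2$. Also,

$$
\log\big(1-(1-e^{-\lambda})(q+\gamma)\big)=-\lambda(q+\gamma)+(1+o(1))v\lambda^2/2.
$$

This proves (18). Substituting $\lambda$ gives the stated lower bound.

**Upper bounds in (b) and (c).** Suppose a finitely supported $\rho$ satisfies $\int\operatorname{kl}(q,f_\theta(x,a))\,d\rho\le U$ for all $x,a$, with these $f_\theta$ bounded away from $0$ and $1$.

Run any router under a law $Q$ that makes the $Y_t$ independent Bernoulli$(q')$ variables, where $q'<q$. Then $Q(\mathcal F)\to1$. By the chain rule, some $\theta$ in the support of $\rho$ has $\operatorname{KL}(Q\|\mathbb P_\theta)\le T(U+O(q-q'))$. Data processing gives

$$
Q(\mathcal F)\log\frac1{\mathbb P_\theta(\mathcal F)}\le\operatorname{KL}(Q\|\mathbb P_\theta)+\log2.
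$$

Letting $T\to\infty$ and then $q'\uparrow q$ shows that no router has an exponent above $U$, even without drift. Theorem 5.4(a) then implies $E\le U$.

For (b), the uniform distribution on the $K$ stated profiles gives $U=\operatorname{kl}(q,\nu)/K$.

For (c), write $\phi_a=\phi(x,a)$. The theorem of Kiefer and Wolfowitz (1960) gives a distribution $\pi$ on $[K]$ such that $\Sigma_\pi=\sum_a\pi_a\phi_a\phi_a^\top$ satisfies $\phi_a^\top\Sigma_\pi^{-1}\phi_a\le d$ for every $a$, with equality on the support of $\pi$.

Set $s=\mu^{-1}(q+\gamma)-\mu^{-1}(q)=(1+o(1))\gamma/v$, and give mass $\pi_a$ to

$$
\theta^a=(\mu^{-1}(q),0,\dots,0)^\top+\frac sd\,\Sigma_\pi^{-1}\phi_a.
$$

For $a$ in the support, model $a$ has quality $q+\gamma$ under $\theta^a$. Thus $\theta^a\in\Theta_\gamma$ for small $\gamma$. For every model $a'$,

$$
\sum_a\pi_a\operatorname{kl}\big(q,\mu(\phi_{a'}^\top\theta^a)\big)=(1+o(1))\frac{vs^2}{2d^2}\,\phi_{a'}^\top\Sigma_\pi^{-1}\phi_{a'}\le(1+o(1))\frac{\gamma^2}{2dv}.
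$$

This matches the lower bound. ∎
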